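# Convex Optimization via Gradient Signs: An Exponential Lower Bound and a Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-based optimizers keep the sign of each partial derivative and discard its magnitude. For a convex $L_\infty$-smooth function on $\mathbb R^d$ with initial gap $\Delta^*$, they reach $\|\nabla f(x)\|_1\le\varepsilon$ in $O(N)$ steps, where $N=L_\infty\Delta^*/\varepsilon^2$. With full gradients, a number of steps polynomial in $d$ and $\log N$ is enough. We prove that no algorithm that sees only signs has such a polynomial guarantee. For $N\ge(10d)^{160d}$, the randomized query complexity $\mathsf Q(d,N)$ of the sign oracle satisfies

$$
\frac12\left(\frac{\ln N}{180\,d}\right)^{d}-1\;\le\;\mathsf Q(d,N)\;\le\;2\,(6d\ln N)^d .
$$

The complexity is therefore $\Theta(\log^dN)$ in every fixed dimension, and it is exponential in $d$ already when $\log N=O(d\log d)$. The upper bound comes from a deterministic method that also has a parameter-free version. We prove the same lower bound for full gradients given to low relative precision. In particular, convex optimization with polynomially many gradient queries requires $\Omega(\log N)$ bits of precision.

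## 1 Introduction

Memory and communication limit large-scale training, and both can be saved by keeping less of each gradient. Sign-SGD (Bernstein et al., 2018) keeps only the signs (Algorithm 1). In its distributed form, signs are all that the server receives.

> **Algorithm 1: Sign-SGD with exact gradients**
>
> 1. **Input:** point $x^0$, stepsize $\gamma$, horizon $T$
> 2. **for** $t=0,\dots,T-1$: $\;x^{t+1}=x^t-\gamma\,\mathrm{sign}(\nabla f(x^t))$

Medyakov et al. (2025) study this method on smooth convex objectives and remove the need to tune $\gamma$. They also observe that their convex rate is no better than the non-convex one. For full gradients the situation is very different. There, convexity gives cutting-plane methods, whose cost is polynomial in the dimension and in the number of digits of accuracy.

This raises a question that comes before the choice of a stepsize. Do sign methods fail to exploit convexity because their update is too simple, or because the signs do not contain the necessary information? Counting bits does not decide this. One query returns about $d$ bits, and an approximate solution can be described with $O(d\log N)$ bits.

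We show that the information is missing. The best possible use of signs is, up to a factor $d^{O(d)}$, a binary search nested $d$ levels deep.

## 2 Brief Literature Review and Contributions

This section has three parts.

- We recall the known guarantees for sign methods.
- We review lower bounds and restricted oracles, together with the fixed-point problems closest to ours.
- We list our results.

### 2.1 Related work

• **Sign-SGD.** The analysis of Bernstein et al. (2018) gives

$$
\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|_1\le\frac{\Delta^*}{\gamma T}+\frac{\gamma L_\infty}{2}.\tag{1}
$$

With a tuned $\gamma$, a random iterate is thus $\varepsilon$-stationary with constant probability after $O(N)$ steps. Medyakov et al. (2025) obtain this rate up to logarithms without knowing $L_\infty$ or $\Delta^*$. Karimireddy et al. (2019) give non-smooth and stochastic examples on which Sign-SGD fails, and repair it with error feedback. Tao et al. (2026) determine the rate of the constant-stepsize method. *These negative results concern a particular update rule. They do not limit other uses of the same signs.*

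• **Lower bounds and restricted oracles.** In high dimension, $\ell_\infty$-smooth convex problems admit essentially no acceleration, even with full gradients (Guzmán and Nemirovski, 2015; Diakonikolas and Guzmán, 2021). *Any lower bound valid for full gradients is at most polynomial in $d$ and $\log N$*, because of cutting-plane methods (Nemirovski and Yudin, 1983).

Polynomial complexity survives inverse-polynomial oracle errors (Grötschel et al., 1988). It also survives if the algorithm may choose binary questions about the gradient (Basu et al., 2023). Ramdas and Singh (2013) and Jamieson et al. (2012) give algorithms for noisy signs and for comparisons under curvature assumptions. Singer and Vondrák (2015) prove exponential lower bounds for erroneous function values. *We know of no superpolynomial lower bound for the signs of the gradient of a smooth convex function, or for gradients with small relative error.*

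• **Nested bisection.** Nested bisection finds a Tarski fixed point on the grid $[n]^d$ with $O(\log^dn)$ queries (Dang et al., 2011). Etessami et al. (2020) show that this is optimal for $d=2$, by making the inner search start afresh after each outer step. We borrow that idea. For Tarski fixed points it stops working at $d=3$, where $O(\log^2n)$ queries suffice (Fearnley et al., 2022). For $\ell_\infty$-contractions, even a polynomial number of queries suffices (Chen et al., 2024). *These examples leave it unclear whether a similar shortcut exists for gradient signs.*

### 2.2 Contributions

• **Exponential lower bound.** Every randomized algorithm with access to exact gradient signs needs about $(\ln N/(180d))^d$ queries (Theorem 3.6). It may query arbitrary points, use unlimited memory and computation, and know all problem parameters.

• **Nearly matching algorithm.** We give a sign-only method with at most $2(6d\ln N)^d$ queries in the same regime (Theorem 3.5). It needs no strong convexity, and it can be run without knowing any problem parameter (Remark 3.7).

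• **Low-precision gradients.** The lower bound also holds when the algorithm receives the whole gradient with small relative error (Theorem 3.9). So the logarithmic precision used by cutting-plane methods is necessary.

## 3 Algorithms and Complexity Analysis

• **Notation.** The sign acts coordinatewise, with $\mathrm{sign}(0)=0$. The starting point is the origin. A *box* is a product of closed intervals, some of which may be single points. We put $N=L_\infty\Delta^*/\varepsilon^2$ and assume $N\ge1$.

• **Assumptions.** We use the function class of Medyakov et al. (2025).

**Assumption 3.1.** For all $x,y\in\mathbb R^d$, $\;\|\nabla f(x)-\nabla f(y)\|_1\le L_\infty\|x-y\|_\infty$.

**Assumption 3.2.** The objective $f$ is convex on $\mathbb R^d$.

**Assumption 3.3.** The minimum of $f$ is attained, and $f(0)-\min f\le\Delta^*$.

An algorithm chooses its queries and its output as measurable functions of the previous answers and a random seed. It *succeeds* if, on every admissible instance, its output satisfies $\|\nabla f(\hat x)\|_1\le\varepsilon$ with probability at least $1/2$.

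### 3.1 Exact signs setting

**Assumption 3.4.** A query at $x\in\mathbb R^d$ returns $\mathrm{sign}(\nabla f(x))$ and nothing else.

Let $\mathsf Q(d,N)$ be the least worst-case number of queries of a successful algorithm. Rescaling the argument and the values of $f$ shows that it depends on $L_\infty,\Delta^*,\varepsilon$ only through $N$. It is non-decreasing in $N$. It is also non-decreasing in $d$, since a function may ignore some coordinates.

Our method is NEST (Nested Elimination by Sign Tests, Algorithm 2). It bisects coordinate $k$ after solving recursively for coordinates $1,\dots,k-1$.

There is one difficulty. A bisection step is reliable when the inner gradient is small, whereas bisection itself only makes the function gap small. Converting one guarantee into the other by smoothness would halve the number of correct digits at each level. Lines 3–5 avoid this by solving the problem again on shrinking boxes. They play the role of the recursive regularization of Allen-Zhu (2018), which we cannot use directly because a penalty cannot be added to a sign oracle.

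> **Algorithm 2: NEST**
>
> **Input:** radius $R>0$, tolerance $\zeta\in(0,1]$. Set $\theta=\zeta^{1/d}/(7d)$ and $n=\lceil2d\log_2(1/\theta)\rceil$.
>
> **Output:** $\mathrm{Solve}(d,[-R,R]^d)$.
>
> $\mathrm{Solve}(k,X)$, for a box $X$ whose coordinates $k+1,\dots,d$ are fixed:
>
> 1. **if** $k=0$, **return** the only point of $X$
> 2. $X_0=X$
> 3. **for** $i=1,\dots,2d$:
> 4. $\qquad x^i=\mathrm{Bisect}(k,X_{i-1})$
> 5. $\qquad X_i=x^i+\theta^i(X-x^i)$
> 6. **return** $x^{2d}$
>
> $\mathrm{Bisect}(k,X)$:
>
> 7. let $[a,b]$ be the $k$-th side of $X$
> 8. **repeat** $n$ times:
> 9. $\qquad t=(a+b)/2,\quad x=\mathrm{Solve}(k-1,\,X\cap\{x_k=t\})$
> 10. $\qquad$ **if** $\mathrm{sign}(\partial_kf(x))\ge0$ **then** $b=t$ **else** $a=t$
> 11. **return** the last $x$

**Theorem 3.5.** *Suppose Assumptions 3.1–3.4 hold. Algorithm 2 makes at most $2(2dn)^d$ queries, and its output satisfies*

$$
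\|\nabla f(\hat x)\|_1\le\frac{\Delta^*}{R}+2\zeta\left(\sqrt{2L_\infty\Delta^*}+2L_\infty R\right).\tag{2}
$$

*The choice $R=2\Delta^*/\varepsilon$, $\zeta=1/(24N)$ gives accuracy $\varepsilon$. If $N\ge(10d)^{160d}$, it uses at most $2(6d\ln N)^d$ queries.*

Our main result says that the exponent $d$ cannot be reduced.

**Theorem 3.6.** *Suppose Assumptions 3.1–3.4 hold and $N\ge(10d)^{160d}$. Then*

$$
\mathsf Q(d,N)\ge\frac12\left(\frac{\ln N}{180\,d}\right)^{d}-1 .
$$

**Remark 3.7.** With $R=r\ge1$ and $\zeta=r^{-2}$, the right side of (2) is at most $(2\Delta^*+6L_\infty)/r$. Run NEST successively with $r=2,4,16,256,\dots$, squaring $r$ each time. This uses no problem parameter. For fixed $d$, the latest output has accuracy $\varepsilon$ after $O(\log^d(2+(\Delta^*+L_\infty)/\varepsilon))$ queries.

**Discussion of the results.** The two theorems give the following picture, for any fixed $\eta>0$ and large $N$.

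| Regime | Complexity of the sign oracle |
|---|---|
| $d$ fixed | $\Theta(\log^dN)$ |
| $d\le(\log N)^{1-\eta}$ | $(\log N)^{\Theta(d)}$ |
| $N=(10d)^{160d}$ | at least $2^{d-1}-1$ |
| $d\ge\log N/\log\log N$ | at least $N^{\Omega(1/\log\log N)}$, at most $O(N)$ |

The last row follows from (1) and from Theorem 3.6 in dimension $\lfloor\ln N/(160\ln\ln N)\rfloor$.

The lower bound covers any stepsize rule, momentum or preconditioner computed from past signs. It covers a majority-vote server, since all nodes may hold the same function. It also applies to the matrix sign used by Muon (Jordan et al., 2024). Indeed, $X\mapsto f(\mathrm{diag}\,X)$ is $L_\infty$-smooth in the spectral norm, and its gradient is diagonal.

The bound does not apply if a worker may subtract a vector before taking signs, as in error feedback. With the oracle $\mathrm{sign}(\nabla f(x)-c)$, binary search on $c$ recovers the gradient, and cutting-plane methods become available. Shifted and unshifted signs use the same number of bits per query, but their query complexities are exponentially far apart.

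The proof has three ingredients.

1. We build a convex function with $d$ randomly curved ridges. Moving a later coordinate re-randomizes all earlier ridges.
2. A Vandermonde change of variables makes the partial derivatives the values of one polynomial. Counting its zeros shows that nothing beyond the first missed ridge is visible.
3. We smooth the function without revealing anything more. This needs care, because binary search can locate a sign change to arbitrary precision.

### 3.2 Low-precision gradients setting

We now give the algorithm magnitudes, but only to limited precision.

**Assumption 3.8.** A query at $x$ returns $\tilde g(x)$. Here $\tilde g$ is an unknown fixed map with $\|\tilde g(x)-\nabla f(x)\|_1\le\alpha\|\nabla f(x)\|_1$ for all $x$, and $\alpha\in(0,1)$ is known.

**Theorem 3.9.** *Suppose Assumptions 3.1–3.3 and 3.8 hold. Let $k\le d$ be a positive integer with $N\ge(10k/\alpha)^{160k}$. Then every successful algorithm needs at least*

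$$
\frac12\left(\frac{\ln N}{180\,k}\right)^{k}-1\quad\text{queries.}
$$

**Discussion of the results.** Write $\alpha=2^{-b}$. If $b=o(\log N)$, the theorem applies to every fixed $k\le d$ once $N$ is large. No bound polynomial in $d$ and $\log N$ is then possible. So a polynomial method needs $b=\Omega(\log N)$, while $b=O(\log(dN))$ is enough for the ellipsoid method. Local methods behave differently: a step along $\mathrm{sign}(\tilde g)$ retains the rate (1), up to a constant, already for $\alpha=1/4$.

## 4 Conclusion

We determined the query complexity of smooth convex optimization from gradient signs up to a constant factor in every fixed dimension. For $\log N\gtrsim d\log d$ we determined it up to a factor $d^{O(d)}$. Signs are exponentially weaker than gradients, and so are gradients of low precision.

Three limitations remain. First, for $\log N\ll d\ll N$ our lower bound does not match (1), so we do not rule out a bound such as $\mathrm{poly}(d)\sqrt N$. Second, the hard functions in Theorem 3.6 have no quantitative strong convexity. Third, the theorems do not cover methods that also read exact gradient norms, such as ALIAS of Medyakov et al. (2025). The constants have not been optimized.

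---

# Appendix

## A Additional Notation and General Facts

**Notation.** For $h>0$, let $\mathcal C=[-h,h]^d$. Its normal cone $\mathcal N(s)$ at $s\in\mathcal C$ consists of the vectors $g$ such that $g_i>0$ implies $s_i=h$, and $g_i<0$ implies $s_i=-h$.

**General facts.**

• **(Env)** Let $\phi:\mathbb R^d\to[0,\infty)$ be convex, $t>0$ and $\eta\ge0$. Define

$$
H_{t,\eta}(x)=\min_{p\in\mathbb R^d,\;s\in\mathcal C}\left\{\phi(p)+\frac\eta2\|s\|_2^2+\frac1{2t}\|x-p-s\|_2^2\right\}.
$$

This is the Moreau envelope of a convex function. Hence it is convex, its gradient is $(1/t)$-Lipschitz in $\ell_2$, and $0\le H_{t,\eta}\le\phi$. For a minimizing pair $(p,s)$, the gradient $g=\nabla H_{t,\eta}(x)$ satisfies

$$
x=p+s+tg,\qquad g\in\partial\phi(p),\qquad g-\eta s\in\mathcal N(s).
$$

• **(Rolle)** Suppose the $(m-1)$-th derivative of a polynomial $\mathsf g$ has constant nonzero sign $\sigma$ on an interval. Then $\mathsf g$ has $\ell\le m-1$ zeros there, counted with multiplicity. Let $P$ be the monic polynomial with these zeros. Then $\mathsf g/P$ has constant nonzero sign on the interval. If $\ell=m-1$, this sign is $\sigma$, by the remainder formula for Hermite interpolation.

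• **(Ent)** If a probability density $\pi$ is supported on a set of volume at most $V$, then $\int\pi\ln\pi\ge-\ln V$. This is Jensen's inequality.

## B Proofs for NEST

Put $G=\sqrt{2L_\infty\Delta^*}+2L_\infty R$. Smoothness gives $\|\nabla f(0)\|_1^2\le2L_\infty\Delta^*$, so $\|\nabla f\|_1\le G$ on $[-R,R]^d$. Put $\zeta_k=(7d/\theta)^k\theta^{2d}$.

**Lemma B.1 (Recursive guarantee).** *Let $X\subset[-R,R]^d$ be a box with coordinates $k+1,\dots,d$ fixed and with sides of length at most $D\le2R$. Then $x=\mathrm{Solve}(k,X)$ lies in $X$ and satisfies*

$$
\max_{y\in X}\,\langle\nabla f(x),x-y\rangle\le\zeta_kGD .
$$

*Proof.* The claim is trivial for $k=0$. Assume it for $k-1$.

**Step 1: Bisect makes the function gap small.** Let $\gamma=\zeta_{k-1}GD$, and let $\varphi(t)$ be the minimum of $f$ over $X\cap\{x_k=t\}$. The function $\varphi$ is $G$-Lipschitz.

Consider a point $x$ computed in Line 9. By convexity and the induction hypothesis,

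$$
f(y)\ge f(x)-\gamma+\partial_kf(x)\,(y_k-t)\qquad\text{for all }y\in X .
$$

This has two consequences. First, $f(x)\le\varphi(t)+\gamma$. Second, every $y$ on the discarded side has $f(y)\ge\varphi(t)-\gamma$.

The second consequence shows that the final interval $[a,b]$ contains a point where $\varphi\le\min_Xf+\gamma$. Either it contains a minimizer of $\varphi$, or the endpoint that cut off a minimizer is such a point. The interval has length at most $2^{-n}D\le\zeta_{k-1}D$, and the last value of $t$ is one of its endpoints. Therefore

$$
f(\mathrm{Bisect}(k,X))-\min_Xf\le3\zeta_{k-1}GD.\tag{3}
$$

**Step 2: shrinking boxes.** For $i\ge1$ define

$$
\Gamma_i=\theta^{-i}\Big(f(x^i)-\min_{X_i}f\Big).
$$

Since $X_1\subset X$, inequality (3) gives $\Gamma_1\le3\zeta_{k-1}GD/\theta$.

Fix $i$, and for $\lambda\ge0$ let $\mathfrak m(\lambda)$ be the minimum of $f$ over $x^i+\lambda(X-x^i)$. The function $\mathfrak m$ is convex, and $\mathfrak m(0)=f(x^i)$. Hence

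$$
\mathfrak m(\theta^i)-\mathfrak m(\theta^i+\theta^{i+1})\le\theta^{i+1}\Gamma_i .
$$

Because $x^{i+1}\in X_i$, we have $X_{i+1}\subset x^i+(\theta^i+\theta^{i+1})(X-x^i)$. Applying (3) to $X_i$, whose sides are at most $\theta^iD$, we get

$$
\theta^{i+1}\Gamma_{i+1}\le3\zeta_{k-1}G\theta^iD+\theta^{i+1}\Gamma_i .
$$

Summing gives $\Gamma_{2d}\le6d\,\zeta_{k-1}GD/\theta$.

**Step 3: smoothness.** Let $x=x^{2d}$ and $y\in X$. The point $x+\theta^{2d}(y-x)$ lies in $X_{2d}$. The quadratic upper bound on $f$ at this point yields

$$
\langle\nabla f(x),x-y\rangle\le\Gamma_{2d}+\tfrac12L_\infty\theta^{2d}D^2\le\Big(\frac{6d}{\theta}+1\Big)\zeta_{k-1}GD\le\zeta_kGD.\qquad\blacksquare
$$

**Proof of Theorem 3.5.** We have $\zeta_d=(7d\theta)^d=\zeta$. Lemma B.1 with $X=[-R,R]^d$ gives

$$
\langle\nabla f(\hat x),\hat x\rangle+R\|\nabla f(\hat x)\|_1\le2\zeta GR .
$$

By convexity, $\langle\nabla f(\hat x),\hat x\rangle\ge f(\hat x)-f(0)\ge-\Delta^*$. This proves (2).

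For $R=2\Delta^*/\varepsilon$ we have $G\le3L_\infty R=6N\varepsilon$. So $\zeta=1/(24N)$ gives accuracy $\varepsilon$.

The number $q_k$ of queries made by $\mathrm{Solve}(k,\cdot)$ satisfies $q_0=0$ and $q_k=2dn(q_{k-1}+1)$. Thus $q_d\le2(2dn)^d$. Finally, when $N\ge(10d)^{160d}$,

$$
n=\lceil2\log_2(24N)+2d\log_2(7d)\rceil\le3\ln N.\qquad\blacksquare
$$

## C Lemmas for the Lower Bounds

Throughout Appendices C and D,

$$
K\ge(10d)^8,\qquad\Lambda=K^3,\qquad\tau=K^{-4},\qquad h=1/K .
$$

### C.1 The random convex function

Fix a *level* $j\in\{1,\dots,d\}$. Consider the $d$ tilings of $\mathbb R^{d-j}$ by unit cubes with corners in $\mathbb Z^{d-j}+\frac ad(1,\dots,1)$, for $a=0,\dots,d-1$. Call their cubes the *cells* of level $j$. For $j=d$, each tiling consists of one cell.

Choose a $C^2$ function $\chi:[0,1]\to[0,1]$ that vanishes near $0$ and $1$, equals $1$ on $[\frac1{2d},1-\frac1{2d}]$, and has $|\chi'|\le10d$ and $|\chi''|\le100d^2$. For a cell $c$, let $\chi_c$ be the product of translates of $\chi$ along its sides, extended by zero.

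Every point has a *core cell*, meaning a cell $c$ with $\chi_c=1$ at that point. Indeed, each of its at most $d-1$ coordinates is closer than $1/(2d)$ to the grid of at most one tiling. This is a standard shifted-grid argument (see, e.g., Chan, 1998). We fix one core cell for each point.

Give every cell of every level an independent *coefficient* $\xi_c$, uniform on $[0,1]$. For $u\in\mathbb R^d$ define

$$
T_j(u)=\big(K^{k-j}\tanh u_k\big)_{k>j},\qquad w_j(u)=\frac1d\sum_{c\text{ of level }j}\xi_c\,\chi_c(T_j(u)),\qquad r_j(u)=u_j-w_j(u).
$$

Only finitely many cells meet the range of $T_j$, and we discard the others. The function $w_j$ takes values in $[0,1]$, depends only on $u_{j+1},\dots,u_d$, and satisfies

$$
|\partial_kw_j|\le10d\,K^{k-j}\qquad(k>j).\tag{4}
$$

The set $\{r_j=0\}$ is the $j$-th *ridge*. The system $r_1=\dots=r_d=0$ is triangular, so the ridges have exactly one common point. Put

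$$
\Phi(u)=\sum_{j=1}^d\Lambda^j\Big(|r_j(u)|+\frac14\ln\cosh u_j\Big).
$$

**Lemma C.1 (Convexity).** *For every choice of coefficients, $\Phi$ is nonnegative, coercive and strictly convex, and $\Phi(0)\le2K^{3d}$. Its subgradients at $u$ are exactly the vectors $\beta$ with*

$$
\beta_k=\Lambda^k\Big(\lambda_k+\frac14\tanh u_k\Big)-\sum_{j<k}\Lambda^j\lambda_j\,\partial_kw_j(u),\tag{5}
$$

*where $\lambda\in[-1,1]^d$ and $\lambda_j=\mathrm{sign}\,r_j(u)$ whenever $r_j(u)\ne0$. They satisfy $|\beta_k-\Lambda^k\lambda_k|\le\Lambda^k/2$.*

*Proof.* Let $\psi_k=1/\cosh^2u_k\le1$. This is both $\tanh'(u_k)$ and $(\ln\cosh)''(u_k)$, and $|\tanh''(u_k)|\le2\psi_k$. At any point, at most one bump from each tiling is nonzero. The chain rule and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
|y^\top\nabla^2w_j\,y|&\le100d^2\Big(\sum_{k>j}K^{k-j}\psi_k|y_k|\Big)^2+20d\sum_{k>j}K^{k-j}\psi_ky_k^2\\
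&\le120d^3\sum_{k>j}K^{2(k-j)}\psi_ky_k^2 .
\end{aligned}
$$

Since $\Lambda=K^3$, it follows that

$$
\sum_j\Lambda^j|y^\top\nabla^2w_j\,y|\le\frac{240d^3}{K}\sum_k\Lambda^k\psi_ky_k^2\le\frac18\sum_k\Lambda^k\psi_ky_k^2.\tag{6}
$$

So $\Phi_\lambda=\sum_j\Lambda^j(\lambda_jr_j+\frac14\ln\cosh u_j)$ has a positive definite Hessian for every $\lambda\in[-1,1]^d$.

The function $\Phi$ is the maximum of $\Phi_\lambda$ over $\lambda\in\{\pm1\}^d$. It is therefore strictly convex. Its subdifferential is the convex hull of the active gradients, which gives (5). By (4), $|\beta_k-\Lambda^k\lambda_k|\le\Lambda^k(1/4+20d/K^2)$. The remaining claims are immediate from the definition. $\blacksquare$

We use $\Phi$ after a linear change of variables, $\phi(x)=\Phi(Ax)$, with one of two invertible matrices:

$$
\text{(V)}\quad A_{ji}=z_i^{\,j-1},\ \text{ where }z_i=\frac{\tau i}{d};\qquad\qquad\text{(D)}\quad A=\mathrm{diag}(1,\tau,\dots,\tau^{d-1}).
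$$

From now on, $u_j(x)=(Ax)_j$, and $T_j(x)$, $w_j(x)$, $r_j(x)$ denote the values at $u=Ax$. In both cases $|A_{ji}|\le\tau^{j-1}$. Hence every subgradient $g=A^\top\beta$ of $\phi$ satisfies

$$
\|g\|_1\le2d\Lambda\le K^4.\tag{7}
$$

### C.2 A search game

Define

$$
D_j(x,x')=\max_{k\ge j}K^{k-j}\,|\tanh u_k(x)-\tanh u_k(x')|,\qquad\bar r_j=\tanh u_j-\tanh w_j .
$$

The function $\bar r_j$ has the same sign as $r_j$. Directly from the definitions,

$$
\|T_j(x)-T_j(x')\|_\infty=K\,D_{j+1}(x,x')\le D_j(x,x')\qquad(j<d),\tag{8}
$$

$$
|\bar r_j(x)-\bar r_j(x')|\le11d^2D_j(x,x'),\qquad D_j(x,x')\le d\,\|x-x'\|_\infty.\tag{9}
$$

A player submits points to a referee who knows the coefficients. The referee processes a point $x$ at levels $j=1,2,\dots,d$ in turn, as follows.

1. If an earlier level-$j$ test was made at a point $x'$ with $D_j(x,x')\le K^{-1/2}$, the referee reuses the outcome of the first such test.
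2. Otherwise the referee makes a new *test* at $x$. Its outcome is a *hit* if $|\bar r_j(x)|\le K^{-1/4}$, and otherwise a *miss* with the sign of $\bar r_j(x)$.
3. After a new hit, the referee reveals the coefficients of all level-$j$ cells within $\ell_\infty$-distance $1$ of $T_j(x)$.
4. If the outcome is a miss, the point *stops* at level $j$. If it is a hit, the referee goes on to level $j+1$.

A point that never stops *wins*. The *record* consists of all points, outcomes and revealed coefficients. The player sees the whole record.

**Lemma C.2 (What the record determines).** *If $x$ stops at level $k$, then the record determines $w_1,\dots,w_{k-1}$ on $x+2\mathcal C$. Moreover, $r_k$ has a constant nonzero sign on $x+2\mathcal C$, and the record determines this sign. If $x$ wins, the record determines $\phi$ on $x+2\mathcal C$.*

*Proof.* Let $x'$ be the test point used for $x$ at level $j$, and let $y\in x+2\mathcal C$. By (9), $D_j(y,x')\le2dh+K^{-1/2}\le2K^{-1/2}$.

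If the outcome is a hit, then by (8) every cell containing $T_j(y)$ has been revealed. If it is a miss, then

$$
|\bar r_j(y)-\bar r_j(x')|\le22d^2K^{-1/2}\le K^{-1/4}<|\bar r_j(x')|.\qquad\blacksquare
$$

**Lemma C.3 (Cost of winning).** *A randomized player who submits $Q$ points has a winning point with probability at most $Q\,(9/\ln K)^d$.*

*Proof.* Call a level-$j$ hit at $x$ *fresh* if the coefficient of the core cell of $T_j(x)$ had not been revealed before the test. Let $n_j$ be the number of level-$j$ tests and $F_j$ the number of fresh level-$j$ hits.

**Step 1: fresh hits are rare.** Fix $j$. Condition on the player's seed and on the coefficients of all other levels. At any time, given the record, the unrevealed level-$j$ coefficients are uniformly distributed on a subset $S$ of a unit cube. Put $\Psi=-\ln\mathrm{vol}(S)$. Then $\Psi\ge0$ always, and $\Psi=0$ at the start.

A test has three possible outcomes. It increases $\Psi$ in expectation by the entropy of its outcome, which is at most $\ln3$.

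Next, suppose some coefficients are revealed. Their conditional density is $\pi(a)=\mathrm{vol}(S_a)/\mathrm{vol}(S)$, where $S_a$ is the corresponding section of $S$. The new potential is $\Psi-\ln\pi(a)$. So the expected decrease is $\int\pi\ln\pi$, which is nonnegative by (Ent).

For a fresh hit at $x$ the decrease is large. The hit condition involves only coefficients that were revealed earlier or are being revealed now. Since $\tanh'>2/5$ on $[0,1]$, it confines $w_j(x)$ to an interval of length $5K^{-1/4}$. The core coefficient enters $w_j(x)$ with weight $1/d$. For any values of the other coefficients, it is therefore confined to an interval of length $5dK^{-1/4}\le K^{-1/8}$. By (Ent), the expected decrease is at least $\frac18\ln K$.

Summing over the game and using $\Psi\ge0$ gives

$$
\mathbb EF_j\le\frac{8\ln3}{\ln K}\,\mathbb En_j.\tag{10}
$$

**Step 2: each test at the next level has a price.** Let $j<d$, and measure distances in this step by $\|T_j(x)-T_j(x')\|_\infty$. We use three facts.

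- By (8), distinct level-$(j+1)$ tests are more than $\sqrt K$ apart.
- Every level-$(j+1)$ test is within distance $1$ of a level-$j$ hit.
- A level-$j$ hit that is not fresh is within distance $2$ of an earlier level-$j$ hit, namely the one that revealed its core cell.

Start from the hit attached to a level-$(j+1)$ test and follow these links backwards. Stop on reaching a fresh hit, or after visiting $\lceil\sqrt K/8\rceil$ hits. All visited hits are within distance $1+\sqrt K/4\le\sqrt K/2$ of the test. So the chains of distinct tests are disjoint, and

$$
n_{j+1}\le F_j+\frac{8n_j}{\sqrt K}.\tag{11}
$$

**Step 3: conclusion.** Since $K\ge10^8$, inequalities (10) and (11) give $\mathbb En_{j+1}\le(9/\ln K)\,\mathbb En_j$. Also $n_1\le Q$. A win requires a level-$d$ hit, and the first such hit is fresh. The probability of a win is thus at most $\mathbb EF_d\le Q(9/\ln K)^d$. $\blacksquare$

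### C.3 The Vandermonde change of variables

In this subsection $A$ is the matrix (V). The coordinates of a subgradient $g=A^\top\beta$ are then the values of one polynomial:

$$
g_i=\mathsf g(z_i),\qquad\mathsf g(z)=\sum_{k=1}^d\beta_kz^{k-1}.
$$

The zero counting below is the classical argument for Chebyshev systems (Karlin and Studden, 1966).

We also need an inversion bound. For every $v\in\mathbb R^d$,

$$
\|v\|_\infty\le\Lambda^{-1}(2dK)^{d-1}\max_j\Lambda^j|(Av)_j|.\tag{12}
$$

To see this, let $\sum_jl_{ij}z^{j-1}$ be the Lagrange polynomial of the node $z_i$. Then $v_i=\sum_jl_{ij}(Av)_j$, and

$$
\sum_j|l_{ij}|\Lambda^{-(j-1)}\le\prod_{k\ne i}\frac{\Lambda^{-1}+z_k}{|z_i-z_k|}\le\Big(\frac{2d}{\Lambda\tau}\Big)^{d-1}=(2dK)^{d-1}.
$$

**Lemma C.4 (Off a ridge).** *Let $g\in\partial\phi(p)$, and suppose $r_m(p)\ne0$ has sign $\sigma$. Then $\sigma\mathsf g^{(m-1)}\ge\Lambda^m/4$ on $[0,\tau]$, and $\|g\|_1\ge2K^{-2d}$.*

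*Proof.* By Lemma C.1, $\sigma\beta_m\ge\Lambda^m/2$ and $|\beta_k|\le\frac32\Lambda^k$. For $z\in[0,\tau]$, using $d\tau\Lambda=d/K$,

$$
\frac{\sigma\mathsf g^{(m-1)}(z)}{(m-1)!}=\sigma\sum_{t=0}^{d-m}\binom{m-1+t}{t}\beta_{m+t}z^t\ge\Lambda^m\Big(\frac12-\frac32\sum_{t\ge1}(d/K)^t\Big)\ge\frac{\Lambda^m}4 .
$$

The $(m-1)$-th finite difference of $g_1,\dots,g_m$ equals $(\tau/d)^{m-1}\mathsf g^{(m-1)}(z)$ for some $z\in[0,\tau]$. Its absolute value is at most $2^{m-1}\|g\|_1$. Hence $\|g\|_1\ge\frac\Lambda4(2dK)^{-(m-1)}\ge2K^{-2d}$. $\blacksquare$

Define the best step within the cube by

$$
s(x)=\arg\min_{s\in\mathcal C}\phi(x-s).
$$

It is unique by strict convexity. It is characterized by $\partial\phi(x-s)\cap\mathcal N(s)\ne\emptyset$. The next lemma is the central step of the proof.

**Lemma C.5 (Masking).**

*(a) For all $x,x'$, $\;\|s(x)-s(x')\|_\infty\le K^{2d}\|x-x'\|_1$.*

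*(b) Let $\phi,\phi'$ come from two choices of coefficients. Suppose that on $x+\mathcal C$ we have $w_j=w_j'$ for all $j<k$, and that $r_k$ and $r_k'$ have the same constant nonzero sign there. Then $s(x)=s'(x)$.*

*Proof.* We prove both parts together. In (a) put $\phi'=\phi$, and in (b) put $x'=x$. Write

$$
s=s(x),\quad s'=s'(x'),\quad p=x-s,\quad p'=x'-s',\quad v=s-s',
$$

$$
\nu_j=\Lambda^j(Av)_j,\qquad M=\max_j|\nu_j|.
$$

By (12), it suffices to prove $M\le2\Lambda\|x-x'\|_1$. Suppose instead that $M>2\Lambda\|x-x'\|_1$.

Let $m$ be the first level with $r_m(p)\ne0$, and let $m'$ be the first level with $r'_{m'}(p')\ne0$. Use the value $d+1$ if there is no such level. By symmetry, assume $m\le m'$.

In case (b), $m\le m'\le k$. In case (a), $m=d+1$ would make both $p$ and $p'$ the common point of all ridges. Then $v=x-x'$, contrary to our supposition. So in both cases $m\le d$. Let $\sigma$ be the sign of $r_m(p)$. Note that

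$$
r_j(p)=r_j(p')=0\qquad\text{for }j<m.\tag{13}
$$

**Step 1: the levels below $m$.** We have $p'-p=v-(x-x')$ and $\Lambda^j|(A(x-x'))_j|\le\Lambda\|x-x'\|_1<M/2$. Therefore

$$
\big|\Lambda^j(u_j(p')-u_j(p))-\nu_j\big|<M/2\qquad\text{for all }j .
$$

By (4), this gives $\Lambda^j|w_j(p')-w_j(p)|\le\frac{20d}{K^2}\cdot\frac32M\le M/10$. Hence

$$
\big|\Lambda^j\big(r_j(p')-r_j(p)\big)-\nu_j\big|<M\qquad\text{for all }j.\tag{14}
$$

Together with (13), this shows that $|\nu_j|<M$ for $j<m$.

**Step 2: the levels above $m$.** Take $g\in\partial\phi(p)\cap\mathcal N(s)$. Since $s'\in\mathcal C$, we have $\mathsf g(z_i)v_i\ge0$ for every $i$.

By Lemma C.4 and (Rolle), there are a monic polynomial $P$ of degree $\ell\le m-1$, with all its roots in $[0,\tau]$, and a sign $\sigma'$ such that

$$
\sigma'P(z_i)\,v_i\ge0\qquad\text{for all }i .
$$

Moreover, $\sigma'=\sigma$ if $\ell=m-1$.

The coefficient of $z^{\ell-t}$ in $P$ is at most $(d\tau)^t$ in absolute value. Expanding $P$, we get for every $j\ge\ell+1$

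$$
\Big|\Lambda^j\sum_iz_i^{\,j-1-\ell}P(z_i)v_i-\nu_j\Big|\le M\sum_{t\ge1}(d\tau\Lambda)^t\le\frac M{10}.\tag{15}
$$

Put $B=\Lambda^{\ell+1}\sum_i|P(z_i)v_i|\ge0$. No term $P(z_i)v_i$ has sign opposite to $\sigma'$, so (15) with $j=\ell+1$ reads

$$
|\sigma'B-\nu_{\ell+1}|\le M/10.\tag{16}
$$

In particular, $B\le2M$. For $j>\ell+1$, inequality (15) now gives

$$
|\nu_j|\le(\Lambda\tau)^{j-1-\ell}B+\frac M{10}\le\frac{2M}K+\frac M{10}<M .
$$

**Step 3: the level $m$.** By Steps 1 and 2, the maximum $M$ is attained at an index $j$ with $m\le j\le\ell+1$. Since $\ell\le m-1$, we must have $\ell=m-1$, $\sigma'=\sigma$ and $|\nu_m|=M$. By (16), $\sigma\nu_m\ge-M/10$. Therefore

$$
\sigma\nu_m=M.\tag{17}
$$

Now (14) gives $\sigma r_m(p')>\sigma r_m(p)>0$. It follows that $r_m'(p')$ has sign $\sigma$. Indeed, $r'_m(p')=r_m(p')$ except in case (b) with $m=k$, and there the two signs agree by assumption.

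So $m'=m$, with the same sign $\sigma$. We may therefore repeat the derivation of (17) with the two sides exchanged. This replaces $v$ by $-v$ and gives $-\sigma\nu_m=M$. Since $M>0$, this contradicts (17). $\blacksquare$

### C.4 Smoothing

We now construct smooth convex functions whose gradient signs converge to $\mathrm{sign}\,s(x)$, with a bound on $L_\infty$ that is uniform along the sequence. With $\phi$ as in Section C.3 and the envelopes from (Env), put

$$
\delta=K^{-2d-6},\qquad f_t=H_{\delta,0}+t\,H_{t,t},\qquad0<t\le1 .
$$

The first term keeps the gradient large away from the solution. The second term decides the sign wherever a partial derivative of the first term vanishes.

**Lemma C.6 (Smooth realization).**

*(a) Each $f_t$ is convex, nonnegative and coercive, and satisfies Assumption 3.1 with $L_\infty=K^{2d+7}$. Moreover, $f_t\le K^{3d+2}$ on $[0,1]^d$.*

*(b) For almost every $x$, we have $\mathrm{sign}\nabla f_t(x)=\mathrm{sign}\,s(x)$ for all sufficiently small $t$.*

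*(c) If $t<K^{-2d-4}$ and $\|\nabla f_t(x)\|_1\le K^{-2d}$, then $x+2\mathcal C$ contains the common point of all ridges.*

*Proof.* (a) By (Env), the gradient of $f_t$ is $(1/\delta+1)$-Lipschitz in $\ell_2$. So $L_\infty\le d(1/\delta+1)\le K^{2d+7}$. Coercivity is inherited from $\phi$. By Lemma C.1 and (7), on $[0,1]^d$ we have $f_t\le2\phi\le2(2K^{3d}+K^4)\le K^{3d+2}$.

(b) We first show that the set $\{x:s_i(x)=0\}$ is null. It is closed by Lemma C.5(a). If $s_i(x)=0$, the constraint on coordinate $i$ is inactive. Then $p=x-s(x)$ is the unique minimizer of $\phi$ subject only to $|p_l-x_l|\le h$ for $l\ne i$. This minimizer does not depend on $x_i$, and $x_i=p_i$. So the set meets every line parallel to the $i$-th axis at most once, and Fubini's theorem applies.

Now fix $x$ with all $s_i(x)\ne0$. We treat the case $s_i(x)>0$; the other case is symmetric.

Let $g=\nabla H_{\delta,0}(x)$. By (Env), $g\in\mathcal N(s(x-\delta g))$. If $g_i<0$, then $s_i(x-\delta g)=-h$. This is impossible, because Lemma C.5(a) and (7) give

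$$
\|s(x)-s(x-\delta g)\|_\infty\le K^{2d}\,\delta K^4<h .
$$

Thus $\partial_iH_{\delta,0}(x)\ge0$.

Next let $s^t$ be the $s$-component of a minimizer in the definition of $H_{t,t}(x)$. By (Env), $\nabla H_{t,t}(x)\in ts^t+\mathcal N(s^t)$. So this gradient has the same signs as $s^t$.

After minimization over $p$, the objective defining $s^t$ converges uniformly on $\mathcal C$ to $\phi(x-\cdot)$ as $t\to0$, because $\phi$ is Lipschitz. The limit has the unique minimizer $s(x)$, so $s^t\to s(x)$. Hence $\partial_iH_{t,t}(x)>0$ for small $t$, and then $\partial_if_t(x)>0$.

(c) By (Env) and (7), the vector $g=\nabla H_{\delta,0}(x)$ satisfies $\|g\|_1\le K^{-2d}+tK^4<2K^{-2d}$. It is a subgradient of $\phi$ at a point $p$ with $\|p-x\|_\infty\le h+\delta K^4\le2h$. By Lemma C.4, $p$ lies on every ridge. $\blacksquare$

## D Main Proofs of the Lower Bounds

### D.1 Exact signs setting

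**Proof of Theorem 3.6.** Put $K=N^{1/(20d)}\ge(10d)^8$ and use the matrix (V). Take

$$
L_\infty=K^{2d+7},\qquad\Delta^*=K^{3d+2},\qquad\varepsilon=K^{-2d}.\tag{18}
$$

Then $L_\infty\Delta^*/\varepsilon^2=K^{9d+9}\le N$, so it suffices to prove the bound for these values. Suppose an algorithm succeeds with $Q$ queries.

Draw the coefficients, and independently draw a shift $y$ uniformly from $[0,1]^d$. By Lemma C.6(a), each function $f_t(\cdot+y)$ satisfies Assumptions 3.1–3.3.

**Step 1: an ideal run.** Run the algorithm while answering each query $x$ with $\mathrm{sign}\,s(x+y)$. Let $\hat x$ be its output.

A player of the search game can simulate this run, treating $y$ as part of the seed. For each query $x$, the player submits $x+y$. By Lemmas C.2 and C.5(b), the record determines $s(x+y)$. At the end the player submits $\hat x+y$. By Lemma C.3,

$$
\mathbb P(\hat x+y\text{ wins})\le(Q+1)\Big(\frac9{\ln K}\Big)^d.\tag{19}
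$$

**Step 2: the real run agrees with the ideal run.** Fix the algorithm's seed and the coefficients. Each query has at most $3^d$ possible answers. So the algorithm can only query points from a finite set, which does not depend on $y$.

For almost every $y$, Lemma C.6(b) holds at all the shifted points of this set. For such $y$ and all small $t$, the run on $f_t(\cdot+y)$ coincides with the ideal run. By bounded convergence, the probability that the two runs differ tends to $0$ as $t\to0$.

**Step 3: success implies a win.** Let $t<K^{-2d-4}$. Suppose the two runs coincide and the output is $\varepsilon$-stationary. By Lemma C.6(c), every $r_k$ has a zero in $\hat x+y+2\mathcal C$. By Lemma C.2, the point $\hat x+y$ cannot stop at any level, so it wins.

Letting $t\to0$, we find that the probability in (19) is at least $1/2$. Since $\ln K=\ln N/(20d)$, this is the claimed bound. $\blacksquare$

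### D.2 Low-precision gradients setting

**Proof of Theorem 3.9.** By ignoring the extra coordinates, we may assume $d=k$. Put $K=N^{1/(20d)}\ge(10d/\alpha)^8$ and use the matrix (D). With $\delta=K^{-6}$, let

$$
f(x)=\min_p\Big\{\phi(p)+\frac1{2\delta}\|x-p\|_2^2\Big\}.
$$

This function satisfies Assumptions 3.1–3.3 with the constants (18). Its gradient is $g=(x-p)/\delta\in\partial\phi(p)$, where $p$ is the minimizer. By (7), $p\in x+\mathcal C$. By Lemma C.1,

$$
|g_j|\le\tfrac32\Lambda K^{1-j}\ \text{ for all }j,\qquad|g_j|\ge\tfrac12\Lambda K^{1-j}\ \text{ if }r_j(p)\ne0.\tag{20}
$$

**Step 1: the oracle.** If every $r_j$ has a zero in $x+\mathcal C$, put $\tilde g(x)=\nabla f(x)$. Otherwise let $m$ be the first level for which $r_m$ has no zero there, and let $\sigma$ be its sign. Define

$$
\tilde\phi=\sum_{j<m}\Lambda^j|r_j|+\Lambda^m\sigma u_m+\frac14\sum_{j=1}^d\Lambda^j\ln\cosh u_j .
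$$

By (6), this function is convex. Its subgradients obey the upper bounds in (20). Let $\tilde p$ minimize $\tilde\phi(\cdot)+\frac1{2\delta}\|x-\cdot\|_2^2$, and put $\tilde g(x)=(x-\tilde p)/\delta$.

Again $\tilde p\in x+\mathcal C$. So $\tilde g(x)$ depends only on $m$, on $\sigma$, and on the restrictions of $w_1,\dots,w_{m-1}$ to $x+\mathcal C$. By Lemma C.2, the record of the game determines $\tilde g(x)$ once $x$ has been submitted.

**Step 2: the oracle is accurate.** Write $g$ in the form (5). Since $p\in x+\mathcal C$, we have $\lambda_m=\sigma$. Using the same $\lambda_1,\dots,\lambda_{m-1}$ gives a vector $\hat g\in\partial\tilde\phi(p)$ that agrees with $g$ in coordinates $1,\dots,m$. By (20),

$$
\|\hat g-g\|_2\le4\Lambda K^{-m}\le\frac8K\,|g_m| .
$$

Write $\tilde g=\tilde g(x)$. We have $\tilde g\in\partial\tilde\phi(\tilde p)$ and $p-\tilde p=\delta(\tilde g-g)$. Monotonicity of $\partial\tilde\phi$ gives $\langle\hat g-\tilde g,\tilde g-g\rangle\ge0$. Hence $\|\tilde g-g\|_2\le\|\hat g-g\|_2$, and

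$$
\|\tilde g-g\|_1\le\frac{8\sqrt d}{K}\,\|g\|_1\le\alpha\|g\|_1 .
$$

**Step 3: conclusion.** By Step 1, a player can simulate a successful $Q$-query algorithm and then submit its output $\hat x$. Suppose $\|\nabla f(\hat x)\|_1\le K^{-2d}$. Then (20) shows that the corresponding point $p\in\hat x+\mathcal C$ lies on every ridge, so $\hat x$ wins by Lemma C.2. Lemma C.3 now gives $\frac12\le(Q+1)(9/\ln K)^d$, which is the claimed bound. $\blacksquare$
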